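\documentclass[11pt,a4paper]{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\renewcommand{\vec}[1]{\bm{#1}}

\title{A direct proof of local convergence for the complex-projected Rayleigh quotient iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Friess, Gilbert and Scheichl proved that their \emph{Projected Rayleigh Quotient Iteration} (PRQI) converges locally to a simple eigenpair of a Hermitian matrix. The rate is quadratic or cubic when the imaginary shift is of first or second order, respectively, in the eigenvector error. We give a simpler proof of this theorem, with the same constants. It consists of one expansion in eigenvectors and two scalar estimates, and it quotes no convergence theory. It also shows that, as long as the Rayleigh quotient is closest to the target eigenvalue, the one-step error bound needs no smallness condition on the initial error. As a separate application of the same expansion, we show that if the imaginary shift is the residual norm, then PRQI converges to a simple target eigenpair from every initial angle up to $\arctan(1/\sqrt2)\approx35.26^\circ$, however small the eigenvalue gap.
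\end{abstract}

\section{Introduction}
Rayleigh Quotient Iteration (RQI) computes an eigenpair of a Hermitian matrix $A$ through a sequence of shifted linear solves. It is very fast near its limit, but when eigenvalues are clustered an accurate initial vector does not guarantee that this limit is the intended one~\cite{BS}. The Projected Rayleigh Quotient Iteration (PRQI) of Friess, Gilbert and Scheichl~\cite{FGS} addresses this by moving the Rayleigh quotient shift $\mu$ off the real line,
\[
  \mu\longrightarrow\sigma=\mu-i\gamma,\qquad\gamma>0 .
\]
Their main result~\cite[Theorem~3.2]{FGS} states that convergence to a simple eigenpair is still locally quadratic or cubic, provided that $\gamma$ decays suitably with the error.

In this paper, we give a simpler proof of that result. The proof in~\cite{FGS}, which is the only one we know of, starts from two theorems in~\cite{BM}: an error bound for inverse iteration and the quadratic accuracy of the Rayleigh quotient. It bounds the distance from $\sigma$ to the target eigenvalue, and then combines this bound with the smallness of the initial error to keep $\sigma$ away from the other eigenvalues. This second stage can be avoided. The theorem already assumes that the target is the eigenvalue closest to $\mu$, which by itself separates $\mu$ from the others, and leaving the real line only increases the separation. Once the iterates are scaled to have coefficient one along the target eigenvector, the rest can be read off from their coordinates.

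The ingredients are classical. Splitting an iterate into the target eigenvector and an orthogonal error is the standard way to analyse RQI, see~\cite[Chapter~4]{Parlett}. The closest earlier argument that we know of is Jia's proof of~\cite[Theorem~2]{Jia}, for inexact RQI with real shifts, where the separation is likewise deduced from the ordering of the eigenvalues. Our contribution is to observe that this reasoning gives the whole PRQI theorem directly, and to identify which steps and hypotheses then become unnecessary.

Working in coordinates has a further benefit. It is pointed out in~\cite[Section~3.2]{FGS} that the local theorem does not explain why PRQI tolerates poorer initial vectors than RQI, and this is left for future research. For a simple target eigenvalue and $\gamma$ equal to the residual norm, we obtain a region of convergence that is independent of the eigenvalue gap. Earlier heuristics for improving the global behaviour of related iterations, including a residual-dependent regularisation, can be found in~\cite{ASVM}.

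Section~\ref{sec:prqi} fixes the notation and recalls the algorithm. Section~\ref{sec:local} contains the complete proof of the local theorem. The gap-independent result, which that proof does not use, follows in Section~\ref{sec:residual} and is contrasted with classic RQI in Section~\ref{sec:example}.

\section{Projected Rayleigh Quotient Iteration}\label{sec:prqi}
Let $A\in\mathbb C^{n\times n}$, $n\ge2$, be Hermitian, with eigenvalues $\lambda_1,\dots,\lambda_n$ and orthonormal eigenvectors $\vec v_1,\dots,\vec v_n$. The target is $(\lambda_1,\vec v_1)$. As in~\cite{FGS}, $\lambda_1$ is assumed to be simple throughout. With $\|\cdot\|$ denoting the Euclidean norm and the matrix norm it induces, we set
\[
  L:=\|A-\lambda_1I\|=\max_{j>1}|\lambda_j-\lambda_1|,
  \qquad
  \delta:=\min_{j>1}|\lambda_j-\lambda_1|>0 .
\]

Algorithm~\ref{alg:prqi} is the form of PRQI for which the convergence theorem is stated, namely~\cite[Algorithm~3.2]{FGS}. Classic RQI is obtained by taking $\gamma^{(k)}=0$ instead.

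\begin{algorithm}[ht]
\caption{Projected Rayleigh Quotient Iteration}\label{alg:prqi}
\begin{algorithmic}[1]
\Require a unit vector $\vec x^{(0)}\in\mathbb C^n$
\For{$k=0,1,2,\dots$}
  \State $\mu^{(k)}\gets(\vec x^{(k)})^*A\vec x^{(k)}$
  \State Choose $\gamma^{(k)}>0$ and set $\sigma^{(k)}\gets\mu^{(k)}-i\gamma^{(k)}$
  \State Solve $(A-\sigma^{(k)}I)\vec z=\vec x^{(k)}$
  \State $\vec x^{(k+1)}\gets\vec z/\|\vec z\|$
\EndFor
\end{algorithmic}
\end{algorithm}

The error of the $k$th iterate is measured by the tangent of its angle with $\vec v_1$,
\[
  t_k:=\tan\theta(\vec x^{(k)},\vec v_1)
  =\frac{\|(I-\vec v_1\vec v_1^*)\vec x^{(k)}\|}{|\vec v_1^*\vec x^{(k)}|}.
\]
This quantity does not change when the iterate is rescaled.

\section{Convergence}

\subsection{The local theorem}\label{sec:local}
The imaginary shifts are subject to the same condition as in~\cite{FGS}.

\begin{assumption}\label{asm}
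There are $q\in\{0,1\}$ and $C_\gamma>0$ such that $0<\gamma^{(k)}\le C_\gamma t_k^{1+q}$ for all $k\ge0$.
\end{assumption}

The following statement contains~\cite[Theorem~3.2]{FGS}, where condition~\eqref{eq:small} is imposed for both conclusions.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg:prqi} be run under Assumption~\ref{asm} from a vector with $t_0<\infty$, and suppose that
\begin{equation}\label{eq:order}
  |\lambda_1-\mu^{(0)}|<|\lambda_2-\mu^{(0)}|\le\dots\le|\lambda_n-\mu^{(0)}| .
\end{equation}
Then
\begin{equation}\label{eq:main}
  t_1\le 2\,\frac{L+C_\gamma}{|\lambda_1-\lambda_2|}\,t_0^{2+q}.
\end{equation}
The right-hand side of~\eqref{eq:main} is at most $c$ whenever
\begin{equation}\label{eq:small}
  t_0\le c\le\left(\frac{|\lambda_1-\lambda_2|}{2(L+C_\gamma)}\right)^{1/(1+q)}.
\end{equation}
\end{theorem}

\begin{proof}
We omit the index $0$ from $t$, $\mu$, $\gamma$ and $\sigma$. The linear solve divides the coefficient of $\vec v_j$ by $\lambda_j-\sigma\ne0$. Hence, up to non-zero scalar factors,
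\begin{equation}\label{eq:coords}
  \vec x^{(0)}=\vec v_1+\sum_{j>1}w_j\vec v_j,
  \qquad
  \vec x^{(1)}=\vec v_1+\sum_{j>1}\frac{\lambda_1-\sigma}{\lambda_j-\sigma}\,w_j\vec v_j,
\end{equation}
and the two sums have norms $t$ and $t_1$. Writing out $\mu-\lambda_1$ in these coordinates and using $t^2/(1+t^2)\le\min\{t,t^2\}$ gives
\begin{equation}\label{eq:num}
  |\lambda_1-\sigma|
  \le\frac{\bigl|\sum_{j>1}(\lambda_j-\lambda_1)|w_j|^2\bigr|}{1+t^2}+\gamma
  \le(L+C_\gamma)\,t^{1+q}.
\end{equation}
For $j>1$, the ordering~\eqref{eq:order} and $\lambda_j-\mu=\operatorname{Re}(\lambda_j-\sigma)$ give
\begin{equation}\label{eq:den}
  |\lambda_1-\lambda_2|\le|\lambda_1-\mu|+|\lambda_2-\mu|
  \le2|\lambda_j-\mu|\le2|\lambda_j-\sigma| .
\end{equation}
So every fraction in~\eqref{eq:coords} has modulus at most $\rho:=2(L+C_\gamma)t^{1+q}/|\lambda_1-\lambda_2|$. Thus $t_1\le\rho t$, which is~\eqref{eq:main}. Under~\eqref{eq:small} we have $\rho\le1$ and $t\le c$, so that $\rho t\le c$.
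\end{proof}

Let us compare this with the proof in~\cite{FGS}. The two theorems quoted there are replaced by the expansion~\eqref{eq:coords}, and the ordering of the eigenvalues no longer has to be transferred to the complex shift. The lower bound~\eqref{eq:den} does not depend on~\eqref{eq:num}, on the size of $\gamma$ or on the smallness condition~\eqref{eq:small}, whereas its counterpart in~\cite{FGS} uses all three. Finally, keeping the denominator $1+t^2$ in~\eqref{eq:num} removes the need for $t\le1$ when $q=0$. Smallness therefore enters only in the last sentence of the proof.

Like the original, Theorem~\ref{thm:main} describes a single step. The eigenvalue labelled $\lambda_2$ may change from one step to the next, so we state its consequence for the whole sequence in terms of the gap $\delta$.

\begin{corollary}\label{cor:local}
Let Assumption~\ref{asm} hold and let $\kappa:=2(L+C_\gamma)t_0^{1+q}/\delta<1$. Then
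\[
  t_{k+1}\le\frac{2(L+C_\gamma)}{\delta}\,t_k^{2+q}\le\kappa\,t_k
  \qquad\text{for all }k\ge0 .
\]
In particular, $t_k\to0$ at least quadratically if $q=0$ and at least cubically if $q=1$.
\end{corollary}

\begin{proof}
Suppose that $t_k\le t_0$. The estimate~\eqref{eq:num}, which did not use~\eqref{eq:order}, gives $|\lambda_1-\mu^{(k)}|\le|\lambda_1-\sigma^{(k)}|<\delta/2$. Hence~\eqref{eq:order} holds for $\mu^{(k)}$ after relabelling $\lambda_2,\dots,\lambda_n$. Applying Theorem~\ref{thm:main} to $\vec x^{(k)}$ and using $|\lambda_1-\lambda_2|\ge\delta$ yields both inequalities. In particular $t_{k+1}\le t_0$, and the claim follows by induction.
\end{proof}

With $\gamma^{(k)}=C_\gamma=0$, both proofs also apply to classic RQI, with the usual convention that the iteration stops if a shift equals the target eigenvalue.

\subsection{Residual-based shifts}\label{sec:residual}
The practical choice proposed in~\cite{FGS} is $\gamma^{(k)}=\|\vec r^{(k)}\|^{1+q}$, where $\vec r^{(k)}:=(A-\mu^{(k)}I)\vec x^{(k)}$. Whenever $0<t_0<\infty$, it satisfies Assumption~\ref{asm} with $C_\gamma=L^{1+q}$. Indeed, $\vec r^{(k)}$ is the component of $(A-\lambda_1I)\vec x^{(k)}$ orthogonal to $\vec x^{(k)}$, so
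\[
  \|\vec r^{(k)}\|\le\|(A-\lambda_1I)\vec x^{(k)}\|\le Lt_k .
\]
For positivity, note that every eigenvector of $A$ is parallel or orthogonal to $\vec v_1$. Thus $0<t_k<\infty$ implies $\vec r^{(k)}\ne\vec 0$, and then $0<t_{k+1}<\infty$ by~\eqref{eq:coords}.

So far, all the fractions in~\eqref{eq:coords} have been bounded by a single number. For $q=0$, estimating their weighted mean square instead removes the gap from the convergence condition. The next result does not assume~\eqref{eq:order}.

\begin{theorem}\label{thm:cone}
Let $\lambda_1$ be simple and let $\gamma^{(k)}=\|\vec r^{(k)}\|$ for all $k\ge0$. If $0<t_0\le1/\sqrt2$, then $t_k$ decreases strictly to zero, and the convergence is asymptotically at least quadratic.
\end{theorem}

\begin{proof}
Consider a step with $0<t:=t_k\le1/\sqrt2$, and expand $\vec x^{(k)}$ and $\vec x^{(k+1)}$ as in~\eqref{eq:coords}. Put $d_j:=(\lambda_j-\mu^{(k)})/\gamma^{(k)}$. The definitions of $\mu^{(k)}$ and $\gamma^{(k)}$ become
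\begin{equation}\label{eq:moments}
  d_1+\sum_{j>1}|w_j|^2d_j=0,
  \qquad
  d_1^2+\sum_{j>1}|w_j|^2d_j^2=1+t^2 .
\end{equation}
Define
\[
  S:=\sum_{j>1}|w_j|^2\frac{d_j^2}{1+d_j^2}.
\]
By~\eqref{eq:moments} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
  d_1^2=\Bigl(\sum_{j>1}|w_j|^2d_j\Bigr)^2
  \le S\sum_{j>1}|w_j|^2(1+d_j^2)\le S(1+2t^2)\le2S .
\end{equation}
Therefore~\eqref{eq:coords} and $2t^2\le1$ give
\begin{equation}\label{eq:decrease}
  t_{k+1}^2=(1+d_1^2)\sum_{j>1}\frac{|w_j|^2}{1+d_j^2}
  \le(1+2S)(t^2-S)\le t^2-2S^2 .
\end{equation}

If $S=0$, then $d_1=0$ by~\eqref{eq:cs}. Since $\lambda_1$ is simple, we would have $d_j\ne0$ for every $j>1$, and $S=0$ would force all the $w_j$ to vanish, contrary to $t>0$. Hence $S>0$, and by induction $t_k$ decreases strictly to a limit $\tau\ge0$.

Suppose that $\tau>0$. The residual does not vanish on the compact set of coefficient vectors $\vec w=(w_2,\dots,w_n)$ with $\tau\le\|\vec w\|\le1/\sqrt2$. On this set, $S$ is thus a continuous, positive function of $\vec w$, and so has a positive minimum. By~\eqref{eq:decrease}, $t_k^2$ would then drop by at least a fixed positive amount at every step, which is impossible. Hence $\tau=0$, and Corollary~\ref{cor:local} applies with $q=0$ from some iterate onwards.
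\end{proof}

Since $|\lambda_1-\lambda_2|\le L$, the region $t_0\le1/\sqrt2$ contains every vector admitted by~\eqref{eq:small}. It also contains every vector admitted by the corresponding condition for classic RQI, which is~\eqref{eq:small} with $q=1$ and $C_\gamma=0$. The theorem makes no claim that the number of steps is independent of the gap.

\section{Comparison with Classic RQI}\label{sec:example}
The following example shows that classic RQI has no gap-independent angle of convergence. It is an instance of the deterioration of basins of attraction studied in~\cite{BS}.

\begin{example}
Let $A=\operatorname{diag}(0,\varepsilon,1)$ with $0<\varepsilon<1/5$, let $\vec v_1,\vec v_2,\vec v_3$ be the coordinate vectors, and put $a:=\sqrt{\varepsilon/(1-\varepsilon)}$. Take $\vec x^{(0)}$ proportional to $(1,a,b)^T$, where $b>0$ and $b\ne a$. Its Rayleigh quotient $\mu\in(0,1)$ satisfies
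\[
  \mu-\varepsilon=\frac{(1-\varepsilon)(b^2-a^2)}{1+a^2+b^2},
\]
and the first RQI iterate is proportional to
\[
  \Bigl(-\frac1\mu,\ \frac{a}{\varepsilon-\mu},\ \frac{b}{1-\mu}\Bigr)^T .
\]
As $b\to a$, the angle between this vector and $\vec v_2$ tends to zero. For $b$ sufficiently close to $a$, the RQI version of Corollary~\ref{cor:local}, with $\vec v_2$ as the target, shows that classic RQI finds the eigenvalue $\varepsilon$.

On the other hand, the initial error with respect to $\vec v_1$ satisfies $t_0^2\to2\varepsilon/(1-\varepsilon)<1/2$ as $b\to a$. For $b$ close to $a$, Theorem~\ref{thm:cone} therefore shows that PRQI with $\gamma^{(k)}=\|\vec r^{(k)}\|$ finds the eigenvalue $0$ from the same initial vector. Taking $\varepsilon$ small makes $t_0$ arbitrarily small.
\end{example}

\section{Conclusion}
We have shown that the local convergence theorem for PRQI follows from the coordinate formula~\eqref{eq:coords} and the two independent estimates~\eqref{eq:num} and~\eqref{eq:den}. When the imaginary shift is the residual norm, the same formula gives convergence to a simple eigenpair from all initial angles up to $\arctan(1/\sqrt2)$. We have not determined whether this angle is optimal, and for the squared residual norm we have proved only local convergence.

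\end{document}
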